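# One Feedback Edge Can Make Causal Mean Matching Exponentially Hard: A Sharp Threshold at Gain 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

In an acyclic causal model, every desired mean is produced by exactly one shift intervention, and few experiments are needed to find it. We determine how far these two guarantees extend to a class of stable systems with feedback. We consider additive-noise models on $p$ variables whose mechanisms are bounded and form a contraction of gain $\gamma<1$ in the maximum norm, and we allow experiments to shift any number of variables. If $\gamma\le 1/2$, the matching intervention is unique on every directed graph, and any fixed accuracy is reached with a number of experiments independent of $p$. For every $\gamma>1/2$, both guarantees fail in some nonlinear models whose graph is a DAG plus a single edge. A desired mean can have a continuum of matching interventions. Moreover, matching to a sufficiently small constant accuracy takes $2^{\Theta(p)}$ experiments in the worst case. The lower bound applies to randomized strategies that know the graph and observe each interventional distribution exactly. The extra edge can be weak: if it has strength $\eta$, the best worst-case accuracy attainable with subexponentially many experiments is of order $\eta$.

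## 1 Introduction

Suppose that a biologist wants to move the average expression profile of a cell population to that of another cell type by raising or lowering the activity of some genes. Zhang, Squires and Uhler (2021) formalized this task as *causal mean matching*. They showed that when the regulatory network is a directed acyclic graph (DAG), each desired mean has a unique matching shift intervention. They also showed how to find it by correcting variables from upstream to downstream.

Regulatory networks usually contain feedback, and Zhang et al. list the cyclic setting as a direction for future work. There are reasons to expect that stable feedback does little harm. If the mechanisms form a contraction, the system has one equilibrium under each intervention, and iterating the mechanisms converges to it geometrically. For each value of the noise, different shifts give different equilibria. If only one edge violates acyclicity, one might also hope to handle that edge by a one-dimensional search.

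We show that this expectation is correct without noise and wrong with it. Averaging over the noise changes the problem once the contraction constant exceeds $1/2$.

**Contributions.** We study additive-noise models with bounded mechanisms in which the total influence of the parents on any variable, called the *gain*, is at most $\gamma<1$ (Section 2). Experiments may shift any number of variables.

In Section 3, we show that the matching intervention is unique in all such models if and only if $\gamma\le1/2$. Above $1/2$, one feedback edge can produce a continuum of matching interventions.

In Section 4, we give simple upper bounds. For $\gamma\le1/2$, accuracy $\varepsilon$ takes $O(\varepsilon^{-1}\log(2/\varepsilon))$ interventions on any graph. For any $\gamma<1$ and a known graph with one feedback edge of strength $\eta$, upstream search reaches accuracy $2\eta/(1-\gamma)$ with $p$ interventions.

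Our main result, in Section 5, is that this accuracy can be improved by at most a constant factor. For every $\gamma>1/2$ there is $c>0$ such that, for all sufficiently large $p$, accuracy $c\eta$ requires $2^{cp}$ interventions in the worst case. Exhaustive search is therefore optimal up to the constant in the exponent, on graphs that are one edge away from a DAG.

### 1.1 Related Works

**Causal Mean Matching.** Zhang et al. (2021) analyze sparse interventions on an unknown DAG. Shiragur et al. (2023) give a randomized strategy that uses $O(k\log p\log\omega)$ single-node interventions in expectation, where $k$ is the number of targets and $\omega$ is the clique number. Zhang et al. (2023) treat finite samples in linear acyclic models. We are not aware of an earlier superpolynomial lower bound for causal mean matching in stable models, or of a sharp condition for uniqueness under feedback.

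**Cyclic Causal Models.** Bongers et al. (2021) develop the general theory. Hyttinen et al. (2012) and Rothenhäusler et al. (2015) learn linear cyclic models from experiments, the latter from shift interventions. Contractivity is a common way to guarantee a unique equilibrium in nonlinear models; see, for example, Turkoglu et al. (2026). These learning results concern recovery of the model, whereas our goal is to reach a desired mean.

**Fixed-Point Computation.** Finding an approximate fixed point of a Lipschitz map takes exponentially many queries (Hirsch et al., 1989), also for randomized algorithms (Chen and Teng, 2007; Babichenko, 2016). Hardness begins just above Lipschitz constant one; see Diakonikolas (2025) and, for performative prediction, Anagnostides et al. (2026). These results do not apply directly here, because our mechanisms are contractions and all feedback passes through one scalar variable.

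We use several ideas from this literature. The planar field that hides a fixed point at the end of a tube follows Hirsch et al. (1989). Its analysis uses a random path, as in Aldous (1983), and a progress argument of the kind used by Carmon et al. (2020). Folding a fine planar instance into many coarse coordinates is due to Chen et al. (2009). The hardness of circuits with two feedback variables appears in Mehta (2014) and Deligkas et al. (2020). Our new ingredient is Lemma 2, which shows that the *means* of a contractive model with one feedback edge can simulate an expansive circuit at every gain above $1/2$.

## 2 Problem Setup

We write $\|\cdot\|$ for the maximum norm, and Lipschitz constants refer to it unless stated otherwise. For real $x$, let $\operatorname{clip}(x)=\max\{-1,\min\{1,x\}\}$.

A *model* on a directed graph $\mathcal G$ with nodes $[p]$ and no self-loops consists of mechanisms $f_i:\mathbb R^p\to[-1,1]$ and independent mean-zero noise variables $N_i$. Each $f_i$ depends only on the parents of $i$. The model has *gain* at most $\gamma$ if every $f_i$ is $\gamma$-Lipschitz. For differentiable mechanisms, this says that $\sum_j|\partial_jf_i|\le\gamma$. We always assume $\gamma<1$.

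Under the *shift intervention* $a\in\mathbb R^p$, the state is the unique solution of
$$X^a=f(X^a)+N+a. \tag{1}$$
We denote its distribution by $\mathrm P^a$ and its mean by $m(a)$. On a DAG, this agrees with the shift interventions of Zhang et al. (2021). Given a desired mean $\mu$, we call $a$ *$\varepsilon$-matching* if $\|m(a)-\mu\|\le\varepsilon$, and *matching* if $m(a)=\mu$. The matching interventions are the fixed points of
$$T(a)=a+\mu-m(a)=\mu-\mathbb E f(X^a).$$

**Lemma 1.** *In a model of gain at most $\gamma$, the map $m$ is $\frac1{1-\gamma}$-Lipschitz and $T$ is $\frac{\gamma}{1-\gamma}$-Lipschitz. Every $\mu$ has a matching intervention in $\mu+[-1,1]^p$.*

A model has *one feedback edge* if deleting some edge $j\to i$ turns $\mathcal G$ into a DAG. The edge has *strength* at most $\eta$ if $f_i$ is everywhere within $\eta$ of a function of the other parents of $i$.

We work in the noiseless observation setting of Zhang et al. A *strategy* receives $\mu$ and the observational distribution $\mathrm P^0$. It chooses interventions adaptively, possibly at random, and observes the exact distribution $\mathrm P^a$ for each. It then outputs an intervention. We impose no sparsity constraint on the interventions, so our lower bound also holds under every such constraint.

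## 3 Uniqueness of the Matching Intervention

If $N=0$, the only matching intervention is $\mu-f(\mu)$, whatever the gain. With noise there is a threshold. The proofs for Sections 2 and 3 are in Appendix A.

**Theorem 1.** *(a) In a model of gain at most $1/2$, every desired mean has exactly one matching intervention.*

*(b) For every $\gamma\in(1/2,1)$ and $\eta\in(0,1/2]$, there is a model of gain at most $\gamma$, with one feedback edge of strength at most $\eta$, in which $\mu=0$ has a continuum of matching interventions.*

To see where $1/2$ comes from, shift every node of a long directed path by $\delta$, with coefficient $\gamma$ on each edge. The last node moves by almost $\delta/(1-\gamma)$. A child of that node can then receive an input of size almost $\gamma\delta/(1-\gamma)$. This is enough to overturn a shift of $\delta$ on the child exactly when $\gamma>1/2$.

The nodes on the path still move, so no single realization can cancel all the shifts. However, the noise can decide which nodes form the path. If each node is rarely on the path and usually a child, all the shifts can cancel on average.

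## 4 Algorithms

The following strategies use only the means $m(a)$. They are standard methods, which we record to show that the lower bound of Section 5 is tight. Proofs are in Appendix B.

**Proposition 1.** *Consider a model of gain at most $\gamma<1$, and let $\varepsilon\in(0,1)$.*

*(a) If $\gamma\le1/2$, an $\varepsilon$-matching intervention can be found with $\lceil\frac2\varepsilon\ln\frac2\varepsilon\rceil$ interventions.*

*(b) If $\mathcal G$ is a DAG, the matching intervention can be found with $p$ interventions.*

*(c) If $\mathcal G$ is known and has one known feedback edge of strength at most $\eta$, a $\frac{2\eta}{1-\gamma}$-matching intervention can be found with $p$ interventions.*

*(d) If $\mathcal G$ is known and has one feedback edge, and $N=0$, an $\varepsilon$-matching intervention can be found with $O\big(p\log\frac{2}{(1-\gamma)\varepsilon}\big)$ interventions.*

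*(e) In all cases, an $\varepsilon$-matching intervention can be found with $\lceil\frac1{(1-\gamma)\varepsilon}\rceil^p$ interventions.*

Part (a) uses the fixed-step Halpern iteration (see Diakonikolas, 2025), and part (c) is the upstream search of Zhang et al. (2021). Parts (a), (b) and (d) show that a hard instance with at most one feedback edge needs gain above $1/2$, the edge itself, and noise.

## 5 Lower Bound

We first show that mean matching can simulate certain systems of equations. We then describe a hard search problem in the plane and encode it as such a system. The proofs are in Appendices C and D.

### 5.1 Simulating a Circuit

A *circuit* is a list of $R\ge2$ *gates* $G_j:\mathbb R^R\to[-1,1]$. Each gate is 1-Lipschitz, and for $j\ge3$ the gate $G_j$ depends only on $v_1,\dots,v_{j-1}$. Given parameters $\vartheta$ and $L$, the equations of the circuit are
$$v_j=\vartheta\, G_j(v)\quad(j=1,2),\qquad v_j=L\,G_j(v)\quad(j\ge3). \tag{2}$$

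**Lemma 2.** *For every $\gamma\in(1/2,1)$ there are constants $L\in(1,2)$, $\varepsilon_0>0$ and $C$ with the following property. For each $\eta\in(0,1/2]$ there is $\vartheta\in[\eta/4,\eta]$ such that, for each $\varepsilon\in(0,\varepsilon_0]$, every circuit with $R$ gates has an associated model. This model has at most $CR$ nodes, gain at most $\gamma$, one feedback edge of strength at most $\eta$, and bounded noise with a density. There is also a linear map $a\mapsto v(a)\in\mathbb R^R$ such that:*

*(i) If $\|m(a)\|\le\varepsilon$, then $v(a)$ satisfies each equation in (2) up to an error of $C\varepsilon$.*

*(ii) For every $a$, the distribution $\mathrm P^a$ is determined by the restrictions of the gates to at most $C$ balls of radius $1/30$. These balls can be computed from $a$ without knowing the gates.*

*(iii) If $v$ solves (2) and every gate is affine on the ball of radius $C\varepsilon$ around $v$, then $v=v(a)$ for some $a$ with $m(a)=0$.*

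*The graph, the noise distribution and the map $v(\cdot)$ are the same for all circuits with $R$ gates.*

Since $L>1$, a circuit can compute functions with any Lipschitz constant.

**Lemma 3.** *Let $j\ge2$ and $\Lambda\ge2$, and let $g$ be a $\Lambda$-Lipschitz function of $v_1,\dots,v_j$ with values in $[-1,1]$. Put $d=\lceil\log_L\Lambda\rceil$, and define $G_{j+1}=g/L^d$ and $G_{j+k}=\operatorname{clip}(v_{j+k-1})$ for $2\le k\le d$. If $v$ satisfies the equations of these gates up to an error of $\xi$, then $|v_{j+d}-g(v)|\le 2\Lambda\xi/(L-1)$.*

### 5.2 A Hard Circuit

Let $M=2^\nu$ with $\nu\ge3$. A *field* is a map $D$ from $\mathbb C$ to the closed unit disc with $|D(t)-D(t')|\le10M^3|t-t'|$. A *solution* is a point $t$ with $|D(t)-t|<1/8$. A *probe* at $t$ returns the restriction of $D$ to the closed disc of radius $M^{-3}$ around $t$.

**Lemma 4.** *There is a random field for which every algorithm that makes at most $M/2-2$ probes outputs a solution with probability at most $24/M$.*

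A field is too steep to serve as a gate. We therefore represent each coordinate $t_r$ of $t=t_1+\mathrm it_2$ by the points $e^{\mathrm i2^kt_r}$, for $0\le k\le n$, where $n=3\nu$. Each of these points is obtained from the previous one by the 4-Lipschitz map
$$q(z)=\big(z/\max\{|z|,1/2\}\big)^2 .$$
We index vectors $z\in\mathbb C^{2(n+1)}$ by pairs $(r,k)$ and let $\|z\|=\max_{r,k}|z_{r,k}|$.

**Lemma 5.** *To each field one can associate 30-Lipschitz functions $\Phi_1,\Phi_2:\mathbb C^{2(n+1)}\to[-1,1]$ such that:*

*(i) Their restrictions to a ball of radius $1/15$ are determined by one probe, whose location depends only on the ball.*

*(ii) Let $\delta=1/1200$. Suppose that $w\in[-1,1]^2$ and $z$ satisfy, for $r=1,2$ and $1\le k\le n$,*
$$|z_{r,0}-e^{\mathrm iw_r}|\le\delta,\qquad |z_{r,k}-q(z_{r,k-1})|\le\delta,\qquad |w_r-\Phi_r(z)|\le\delta. \tag{3}$$
*Then a solution can be computed from $(w,z)$ without any probes.*

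Only the last condition in (3) involves feedback, and it concerns two real variables. By Lemma 3, the conditions can be enforced by a circuit with $O(\nu+\log(1/\eta))$ gates. Together with Lemmas 2 and 4, this gives our main result.

**Theorem 2.** *For every $\gamma\in(1/2,1)$ there is $c>0$ such that the following holds for all $\eta\in(0,1/2]$ and $p\ge c^{-1}\log_2(1/\eta)$. There is a family of models on $p$ nodes, each of gain at most $\gamma$ and with one feedback edge of strength at most $\eta$. The models share their graph and their noise distribution, which has bounded support and a density. For every strategy that performs at most $2^{cp}$ interventions, there is a model in the family on which the strategy finds a $c\eta$-matching intervention for $\mu=0$ with probability at most $2^{-cp}$.*

The table summarizes the worst-case number of interventions for fixed $\gamma$, $\eta$ and $\varepsilon>0$, with the graph known.

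| Models | Accuracy | Interventions |
|---|---|---|
| DAG, any $\gamma<1$ | exact | at most $p$ |
| any graph, $\gamma\le1/2$ | $\varepsilon$ | $O(1)$ |
| one feedback edge, $\gamma>1/2$ | $\varepsilon\ge2\eta/(1-\gamma)$ | at most $p$ |
| one feedback edge, $\gamma>1/2$ | $\varepsilon\le c\eta$ | $2^{\Theta(p)}$ |

Theorem 2 allows $\eta=2^{-cp}$. Exact matching, which is the task posed by Zhang et al. (2021), can thus be exponentially hard in a model that is exponentially close to an acyclic one.

The bound persists for noise with full support if we count samples.

**Corollary 1.** *In the models of Theorem 2, add to each $N_i$ an independent centered Gaussian variable of standard deviation $(1-\gamma)c\eta/\sqrt{8\ln(2p)}$. Consider a strategy that observes only samples, at most $2^{cp}$ in total. On some model, it finds a $(c\eta/2)$-matching intervention for $\mu=0$ with probability at most $2^{-cp}$.*

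## 6 Discussion

For bounded additive-noise models that contract in the maximum norm, uniqueness and efficient mean matching extend to all directed graphs up to gain $1/2$. Above this gain, neither extends even to graphs with one feedback edge. The difficulty does not come from learning the graph, which our strategies may know, or from multiple equilibria. It comes from averaging over a population whose members use different parts of the network.

**Limitations and Future Work.** Our lower bound is a worst-case statement. Its models contain one node of large in-degree and one node whose noise switches the other mechanisms, and we do not know whether a similar bound holds for bounded in-degree.

The choice of norm also matters. If $f$ is a Euclidean contraction, then (1) gives $\langle X^a-X^{a'},a-a'\rangle>0$ for $a\ne a'$, so the matching intervention is always unique.

Finally, our upper bounds use interventions with many targets. It would be useful to find strategies for $\gamma\le1/2$ that respect a sparsity constraint whenever the matching intervention does.

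## References

Aldous, D. (1983). Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 11(2).

Anagnostides, I., Chauhan, R., Panageas, I., Sandholm, T., and Yan, J. (2026). On the computational complexity of performative prediction. arXiv:2601.20180.

Babichenko, Y. (2016). Query complexity of approximate Nash equilibria. *Journal of the ACM*, 63(4).

Bongers, S., Forré, P., Peters, J., and Mooij, J. M. (2021). Foundations of structural causal models with cycles and latent variables. *Annals of Statistics*, 49(5).

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, 184.

Chen, X., Deng, X., and Teng, S.-H. (2009). Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 56(3).

Chen, X. and Teng, S.-H. (2007). Paths beyond local search: A tight bound for randomized fixed-point computation. In *FOCS*.

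Deligkas, A., Fearnley, J., and Savani, R. (2020). Path polymatrix games are PPAD-hard. arXiv:2002.12119.

Diakonikolas, J. (2025). Pushing the complexity boundaries of fixed-point equations: Adaptation to contraction and controlled expansion. arXiv:2506.17698.

Hirsch, M. D., Papadimitriou, C. H., and Vavasis, S. A. (1989). Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5(4).

Hyttinen, A., Eberhardt, F., and Hoyer, P. O. (2012). Learning linear cyclic causal models with latent variables. *Journal of Machine Learning Research*, 13.

McShane, E. J. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society*, 40(12).

Mehta, R. (2014). Constant rank bimatrix games are PPAD-hard. In *STOC*.

Rothenhäusler, D., Heinze, C., Peters, J., and Meinshausen, N. (2015). backShift: Learning causal cyclic graphs from unknown shift interventions. In *NeurIPS*.

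Shiragur, K., Zhang, J., and Uhler, C. (2023). Meek separators and their applications in targeted causal discovery. In *NeurIPS*. arXiv:2310.20075.

Turkoglu, A., Sethuraman, M. G., and Fekri, F. (2026). SCOUT: Cyclic causal discovery under soft interventions with unknown targets. arXiv:2605.16620.

Zhang, J., Cammarata, L., Squires, C., Sapsis, T. P., and Uhler, C. (2023). Active learning for optimal intervention design in causal models. *Nature Machine Intelligence*, 5.

Zhang, J., Squires, C., and Uhler, C. (2021). Matching a desired causal state via shift interventions. In *NeurIPS*. arXiv:2107.01850.

## A Proofs of Existence and Uniqueness

**Proof of Lemma 1.** Use the same noise under $a$ and $a'$. By (1),
$$\|X^a-X^{a'}\|\le\gamma\|X^a-X^{a'}\|+\|a-a'\|.$$
Hence $\|X^a-X^{a'}\|\le\frac1{1-\gamma}\|a-a'\|$ and $\|f(X^a)-f(X^{a'})\|\le\frac\gamma{1-\gamma}\|a-a'\|$. Taking expectations gives both Lipschitz bounds. The continuous map $T$ sends $\mu+[-1,1]^p$ to itself, so it has a fixed point there by Brouwer's theorem. ∎

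**Proof of Theorem 1.** (a) Suppose that $m(a)=m(a')$, where $e=a-a'$ has norm $\delta>0$. Let $Y=X^a-X^{a'}$. Then $\|Y\|\le2\delta$ and $\|Y-e\|\le\|Y\|/2$. For each $i$ with $|e_i|=\delta$,
$$\operatorname{sign}(e_i)\,Y_i\ge\delta-\|Y\|/2\ge0 .$$
Since $\mathbb EY=0$, almost surely $Y_i=0$ for all these $i$, and $\|Y\|=2\delta$. But every other coordinate satisfies $|Y_j|\le|e_j|+\delta<2\delta$. This is a contradiction.

(b) We use Lemma 2, which is proved independently in Appendix C. Let $G_2=0$. Let $G_3,\dots,G_R$, with $R=d+2$, be the gates of Lemma 3 for $g=\operatorname{clip}(v_1/\vartheta)$ and $\Lambda=1/\vartheta$. Let $G_1=\operatorname{clip}(v_R)$. For each $s\in[-1/2,1/2]$, the vector
$$v_1=\vartheta s,\qquad v_2=0,\qquad v_{2+k}=L^{k-d}s\quad(1\le k\le d)$$
solves (2), and all gates are affine within distance $\vartheta/2$ of it. Choose $\varepsilon\le\varepsilon_0$ with $C\varepsilon\le\vartheta/2$. By Lemma 2(iii), each $s$ gives a matching intervention in the same model. These interventions are distinct because their images $v(a)$ are distinct. ∎

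## B Proofs of the Upper Bounds

**Proof of Proposition 1.** (a) By Lemma 1, $T$ is 1-Lipschitz. Let $a^0=\mu$ and
$$a^{k+1}=\mu+(1-\varepsilon/2)\big(T(a^k)-\mu\big).$$
Each step takes one intervention. We have $\|a^{k+1}-a^k\|\le(1-\varepsilon/2)^k$ and $\|T(a^k)-a^{k+1}\|\le\varepsilon/2$. Thus $\|m(a^k)-\mu\|=\|a^k-T(a^k)\|\le\varepsilon$ once $k\ge\frac2\varepsilon\ln\frac2\varepsilon$.

(b) On a DAG, $T_i(a)$ depends only on the shifts of the proper ancestors of $i$. After $k$ iterations of $T$, the first $k$ coordinates in any topological order therefore agree with the fixed point.

(c) Let $\tilde f$ be acyclic mechanisms within $\eta$ of $f$. Let $\tilde X^a$ and $\tilde m(a)$ be the corresponding state and mean. With the same noise,
$$\|X^a-\tilde X^a\|\le\gamma\|X^a-\tilde X^a\|+\eta,$$
so $\|m(a)-\tilde m(a)\|\le\theta:=\eta/(1-\gamma)$.

Visit the nodes in a topological order of the DAG. At node $i$, perform the current intervention $a$ and replace $a_i$ by $a_i+\mu_i-m_i(a)$. The quantity $\tilde m_i(a)-a_i$ depends only on earlier coordinates. Hence $|\tilde m_i(a)-\mu_i|\le\theta$ after this update and after all later ones. The final intervention is $2\theta$-matching.

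(d) Let $o$ be the tail of the feedback edge, and fix the shifts of the other nodes. The map $a_o\mapsto X^a_o-\mu_o$ is $\frac1{1-\gamma}$-Lipschitz, nonpositive at $\mu_o-1$ and nonnegative at $\mu_o+1$. Bisection therefore achieves $|X^a_o-\mu_o|\le\varepsilon/2$ with $O(\log\frac2{(1-\gamma)\varepsilon})$ interventions.

Let $\tilde X^a$ solve the acyclic system in which the equation of $o$ is replaced by $\tilde X_o=\mu_o$. It does not depend on $a_o$. After the bisection,
$$\|X^a-\tilde X^a\|\le\max\{\varepsilon/2,\ \gamma\|X^a-\tilde X^a\|\},$$
so this distance is at most $\varepsilon/2$. Now run the procedure of (c) on the nodes other than $o$, with a bisection before each step and one at the end. The argument of (c) applies with $\theta=\varepsilon/2$.

(e) Cover $\mu+[-1,1]^p$ by the stated number of balls of radius $(1-\gamma)\varepsilon$, and try each center. By Lemma 1, one of them is $\varepsilon$-matching. ∎

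## C Proof of the Simulation

### C.1 The Model

Fix $\beta\in(1/2,\gamma)$. Choose an integer $B\ge5$ with $\alpha:=\beta(1-1/B)>1/2$. Let $\ell$ be the least integer such that
$$L:=\alpha+\alpha^2+\dots+\alpha^\ell>1 .$$
Such an $\ell$ exists because $\alpha>1/2$, and minimality gives $L<2$. Set
$$K=\frac1{1-\beta},\qquad\kappa=\frac1{3K},\qquad\varepsilon_0=\frac1{180K^2},\qquad\vartheta=\frac{L\beta\eta}2 .$$
Then $\vartheta\in[\eta/4,\eta]$ and $\varepsilon_0\le\kappa/5$.

**Nodes.** There are three special nodes, called sel, in and out. For each gate $j\in[R]$, there are $B$ blocks of $\ell$ nodes, indexed by $(j,b,s)$ with $b\in[B]$ and $s\in[\ell]$.

**Mechanisms in a context.** A *context* is a triple $\omega=(u,r,\sigma)\in[B]\times\{1,2\}\times\{\pm1\}$. In this context, block $u$ of each gate forms a path, and the ends of these paths are read as
$$V_j=\beta x_{j,u,\ell}/\kappa .$$
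Define
$$f^\omega_{j,u,1}=0,\qquad f^\omega_{j,u,s}=\beta\operatorname{clip}(x_{j,u,s-1})\quad(s\ge2),\qquad f^\omega_{\rm out}=\sigma\kappa\, G_r(V).$$
For the other blocks $b\ne u$, define $f^\omega_{j,b,s}=-\kappa H_j$, where
$$H_j=\mathbf 1\{r=j\}\,\sigma\operatorname{clip}(\beta x_{\rm in}/\kappa)\quad(j=1,2),\qquad H_j=G_j(V)\quad(j\ge3).$$
Every $f_i^\omega$ is $\beta$-Lipschitz in $x$ and takes values in $[-1,1]$.

**Selecting the context.** Choose real numbers $c_\omega$ with sum zero and $(\gamma-\beta)$-Lipschitz functions $\lambda_\omega:\mathbb R\to[0,1]$ with disjoint supports, such that $\lambda_\omega=1$ on $[c_\omega-2,c_\omega+2]$. This is possible if the $c_\omega$ are far enough apart. The mechanisms of the model are
$$f_{\rm sel}=0,\qquad f_{\rm in}=\eta\operatorname{clip}(x_{\rm out}),\qquad f_i=\sum_\omega\lambda_\omega(x_{\rm sel})f_i^\omega\quad\text{for all other }i.$$
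Each sum is $(\gamma-\beta)$-Lipschitz in $x_{\rm sel}$ and $\beta$-Lipschitz in the remaining coordinates. So the gain is at most $\gamma$, and all mechanisms take values in $[-1,1]$.

**Noise.** Let $N_{\rm sel}$ be $c_\omega$ for a uniformly random context $\omega$, plus an independent uniform variable on $[-1,1]$. All other noise variables are uniform on $[-\varepsilon,\varepsilon]$.

**Graph.** Order the nodes as sel, in, the nodes $(j,b,s)$ in lexicographic order, and out. Let $\mathcal G$ contain all dependencies that the formulas above permit. Each of them respects this order, except for the edge out $\to$ in, which has strength at most $\eta$.

**The linear map.** Given $a$, define
$$y_{j,b,0}=0,\qquad y_{j,b,s}=a_{j,b,s}+\beta y_{j,b,s-1},\qquad v^b_j=\beta y_{j,b,\ell}/\kappa,$$
and let $v(a)=v^1$. Throughout the proof, $\zeta=K\varepsilon/\kappa=3K^2\varepsilon$.

### C.2 Proof of Lemma 2

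**Part (i).** Let $\|m(a)\|\le\varepsilon$ and write $X=X^a$. Since $|a_{\rm sel}|\le\varepsilon$, the context $(u,r,\sigma)$ drawn in $N_{\rm sel}$ has $\lambda_\omega(X_{\rm sel})=1$. This context is uniform and independent of the other noise variables.

*Step 1: the blocks.* Fix $j$ and $b$, and omit them from the subscripts. Let
$$g=\frac\kappa B\sum_{u'\ne b}\mathbb E[H_j\mid u=u'],$$
so that $|g|\le\kappa$. We show by induction on $s$ that
$$X_s=y_s+\sum_{s'\le s}\beta^{s-s'}N_{s'}\quad\text{on the event }u=b, \tag{4}$$
$$\mathbb EX_s=y_s-\alpha y_{s-1}-g. \tag{5}$$

Suppose that both statements hold below $s$. If $s\ge2$, then (5) gives $|y_{s-1}|\le K(\kappa+\varepsilon)$. On the event $u=b$, (4) then gives $|X_{s-1}|\le K(\kappa+2\varepsilon)\le1$, so the clip in the mechanism of node $s$ is inactive. This proves (4) at $s$, and the case $s=1$ is immediate. Averaging the structural equation over the contexts gives
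$$\mathbb EX_s=a_s+\frac\beta By_{s-1}-g,$$
which is (5).

Solving the recursion (5), with $|\mathbb EX_s|\le\varepsilon$, yields
$$\Big|v_j^b-\frac L{B-1}\sum_{u'\ne b}\mathbb E[H_j\mid u=u']\Big|\le\zeta. \tag{6}$$
By (4), conditionally on $u$, the vector $V$ has mean $v^u$, lies within $\zeta$ of $v^u$, and is independent of $(r,\sigma)$.

*Step 2: the feedback edge.* The sign $\sigma$ is independent of $G_r(V)$, so $\mathbb EX_{\rm out}=a_{\rm out}$. Thus $|X_{\rm out}|\le\kappa+2\varepsilon\le1$, and
$$X_{\rm in}=\eta\sigma\kappa\, G_r(V)+\eta N_{\rm out}+N_{\rm in}+\mathbb EX_{\rm in}.$$
It follows that $|X_{\rm in}|\le\kappa/2+5\varepsilon/2\le\kappa$, so the clip in $H_1$ and $H_2$ is inactive. After multiplication by $\sigma$, only the first term of $X_{\rm in}$ has a nonzero mean. Therefore
$$\mathbb E[H_j\mid u]=\mathbb E[\tilde G_j(V)\mid u]\quad\text{for all }j, \tag{7}$$
where $\tilde G_j=\frac{\beta\eta}2G_j$ for $j\le2$ and $\tilde G_j=G_j$ for $j\ge3$. The map $\tilde G$ is 1-Lipschitz, and (2) reads $v=L\tilde G(v)$.

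*Step 3: the blocks agree.* By (6), (7) and $L<2$,
$$\Big\|v^b-\frac L{B-1}\sum_{u'\ne b}\tilde G(v^{u'})\Big\|\le3\zeta\quad\text{for all }b. \tag{8}$$
Let $\Delta=\max_{b,b'}\|v^b-v^{b'}\|$. The sums in (8) for $b$ and $b'$ differ by $\tilde G(v^{b'})-\tilde G(v^b)$. Hence
$$\Delta\le\frac L{B-1}\Delta+6\zeta\le\frac\Delta2+6\zeta,$$
so $\Delta\le12\zeta$. Substituting into (8) gives
$$\|v^1-L\tilde G(v^1)\|\le3\zeta+L\Delta\le27\zeta=81K^2\varepsilon .$$

**Part (ii).** Let $a$ be arbitrary and fix the noise. If all $\lambda_\omega(X_{\rm sel})$ vanish, the state does not depend on the gates. Otherwise exactly one context $(u,r,\sigma)$ has a weight $\lambda\in(0,1]$.

In this case the nodes $(j,u,s)$ are determined by $\lambda$, $a$ and the noise, without reference to the gates. Write $V(u,\lambda,N)$ for the resulting reading. Summing a geometric series along each path gives
$$\|V(u,\lambda,N)-V(u,\lambda',0)\|\le3K^2\big(|\lambda-\lambda'|+\varepsilon\big).$$
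Given the values $G_j(V)$, we can then compute $X_{\rm out}$, then $X_{\rm in}$, and then all remaining nodes. So the state depends on the gates only through their values at $V$.

Let $J=\lceil180K^2\rceil$. By the last display, $V$ always lies within $1/30$ of one of the $BJ$ points $V(u,k/J,0)$, with $u\in[B]$ and $k\in[J]$. These points can be computed from $a$.

**Part (iii).** Suppose that the gates are affine within distance $\zeta$ of a solution $v$. Put $g_j=(1-1/B)\kappa\tilde G_j(v)$. Choose the shifts of the block nodes so that $y_{j,b,s}=\alpha y_{j,b,s-1}+g_j$ for all $j,b,s$, and set the three other shifts to zero. Then $v^b=L\tilde G(v)=v$ for all $b$.

Since $|y_{j,b,s}|\le K\kappa$, the clips on the paths are inactive and (4) holds. The calculation of Step 2 gives $\mathbb EX_{\rm out}=\mathbb EX_{\rm in}=0$ and (7). Since the gates are affine on the range of $V$, we obtain $\mathbb E[H_j\mid u]=\tilde G_j(v)$. Averaging the structural equations as in (5) now gives
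$$\mathbb EX_{j,b,s}=y_{j,b,s}-\alpha y_{j,b,s-1}-g_j=0.$$
Also $\mathbb EX_{\rm sel}=0$, so $m(a)=0$.

The lemma follows with $C=\max\{B\ell+3,\ 81K^2,\ BJ\}$. ∎

### C.3 Proof of Lemma 3

Clipping does not increase the distance to a point of $[-1,1]$. Induction on $k\le d$ therefore gives
$$|v_{j+k}-L^{k-d}g(v)|\le\xi(1+L+\dots+L^{k-1}).$$
Take $k=d$ and use $L^d\le2\Lambda$. ∎

## D Proof of the Lower Bound

### D.1 Proof of Lemma 4

**The field.** Write $t=x+\mathrm iy$, and let $x_j=j/(4M)$ for $0\le j\le M$. Let $h_0=0$, and let $h_1,\dots,h_M$ be independent and uniform on $[0,1/4]$. Define three functions of $x$:

- $h$ interpolates linearly between the points $(x_j,h_j)$ and is constant to the left of $x_0$ and to the right of $x_M$. It is $M$-Lipschitz.
- $\rho(x)=\min\{1/4,\max\{M^{-2},-x\}\}$.
- $\chi$ equals $1$ for $x\le x_{M-1}$, equals $0$ for $x\ge x_M$, and is linear in between.

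Set
$$\phi(t)=\operatorname{clip}\Big(\frac{h(x)-y}{\rho(x)}\Big),\qquad D(t)=-1+\chi(x)\big(1+e^{\mathrm i\pi\phi(t)}\big).$$
Then $|D|\le1$. We call the set $\{|y-h(x)|<\rho(x)\}$ the *tube*. Outside the tube, $D=-1$.

Inside the tube, $|\partial_x\phi|\le(M+1)M^2$ and $|\partial_y\phi|\le M^2$ wherever these derivatives exist. Thus $\phi$ is $2M^3$-Lipschitz, and $D$ has Lipschitz constant at most $2\pi M^3+8M\le10M^3$.

**Every solution lies in the tube and has $x>x_{M-1}$.** A solution outside the tube would satisfy $|t+1|<1/8$. But all such points lie in the tube.

Now suppose that a solution $t$ lies in the tube and has $x\le x_{M-1}$. Then $|D(t)|=1$, so $|t|>7/8$. Points of the tube with $|x|\le1/4$ have $|y|\le1/2$, and hence modulus below $7/8$. Therefore $x<-1/4$, which gives $|y|<1/4$ and $D(t)=e^{-4\pi\mathrm iy}$.

If $|y|\le1/8$, then $\operatorname{Re}(D(t)-t)>1/4$. If $|y|>1/8$, then $|\operatorname{Im}(D(t)-t)|=|\sin4\pi y|+|y|>1/8$. Both cases contradict $|D(t)-t|<1/8$.

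**The end of the tube is hard to reach.** Fix the internal randomness of the algorithm. Count its output as one more probe, so that we may assume exactly $k_0=M/2-1$ probes.

Consider a modified run in which the $k$-th probe is answered according to $D$ on $\{x\le x_{2k}\}$ and by the constant $-1$ on $\{x>x_{2k}\}$. If an answer is inconsistent with every field, let the algorithm continue in a fixed arbitrary way. In the modified run, the location $x'+\mathrm iy'$ of the $k$-th probe depends only on $h_1,\dots,h_{2k-2}$.

Let $E_k$ be the event that the disc of this probe contains a point of the tube with $x>x_{2k}$. On $E_k$, we have $x'\ge x_{2k}-M^{-3}\ge x_{2k-1}$ and
$$|y'-h(x')|\le M^{-2}+M^{-3}+M\cdot M^{-3}\le3M^{-2}.$$
For $x'\ge x_{2k-1}$, the value $h(x')$ is a convex combination of at most two of $h_{2k-1},\dots,h_M$, and one of them has weight at least $1/2$. Conditionally on $h_1,\dots,h_{2k-2}$, it therefore has density at most $8$. This gives $\Pr(E_k)\le48M^{-2}$.

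If no $E_k$ occurs, the modified run coincides with the true run. In that case the output is not a solution, because $2k_0\le M-1$. The success probability is thus at most $48k_0/M^2\le24/M$. ∎

### D.2 Proof of Lemma 5

Let $W=\{t_1+\mathrm it_2:|t_1|,|t_2|\le3/2\}$, and define $\Gamma(t)_{r,k}=e^{\mathrm i2^kt_r}$ for $t\in W$. We first show that
$$\|\Gamma(t)-\Gamma(t')\|\ge\tfrac13\min\{1,\ M^3|t-t'|\}. \tag{9}$$
Let $d=\max_r|t_r-t'_r|\le3$, and let $k\le n$ be the largest index with $2^kd\le3$. A chord of the unit circle with angle $\theta\le\pi$ has length at least $\theta/2$. So the left side of (9) is at least $2^kd/2$. If $k<n$, this exceeds $3/4$. If $k=n$, it is at least $M^3|t-t'|/(2\sqrt2)$. This proves (9).

Let $D_1=\operatorname{Re}D$ and $D_2=\operatorname{Im}D$. By (9),
$$|D_r(t)-D_r(t')|\le\min\{2,\ 10M^3|t-t'|\}\le30\|\Gamma(t)-\Gamma(t')\|.$$
Following McShane (1934), define
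$$\Phi_r(z)=\min\Big\{1,\ \min_{t\in W}\big(D_r(t)+30\|z-\Gamma(t)\|\big)\Big\}.$$
This function is 30-Lipschitz, takes values in $[-1,1]$, and satisfies $\Phi_r(\Gamma(t))=D_r(t)$.

(i) Points $t$ with $\|z-\Gamma(t)\|\ge1/15$ do not affect $\Phi_r(z)$. On the ball of radius $1/15$ around $z^0$, only the points $t$ with $\|z^0-\Gamma(t)\|\le2/15$ matter. By (9), any two of them are within $M^{-3}$ of each other, so a probe at one of them covers all of them. If there are no such points, then $\Phi_r=1$ on the ball.

(ii) Fix $r$. By induction on $k$, each $z_{r,k}$ is within $\delta$ of the unit circle, so $q$ doubles its argument and normalizes its modulus. By (3), we can choose arguments $\theta_k$ of $z_{r,k}$ with
$$|\theta_0-w_r|\le2\delta,\qquad|\theta_k-2\theta_{k-1}|\le2\delta .$$
Set $t_r=2^{-n}\theta_n$, which depends only on $(w,z)$. Then
$$|2^kt_r-\theta_k|\le\sum_{j=k+1}^n2^{k-j}\cdot2\delta\le2\delta .$$
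It follows that $|t_r-w_r|\le4\delta$, that $t=t_1+\mathrm it_2\in W$, and that $\|z-\Gamma(t)\|\le3\delta$. Consequently,
$$|D_r(t)-t_r|\le|\Phi_r(\Gamma(t))-\Phi_r(z)|+|\Phi_r(z)-w_r|+|w_r-t_r|\le95\delta .$$
Thus $|D(t)-t|\le95\sqrt2\,\delta<1/8$. ∎

### D.3 Proof of Theorem 2

All implied constants in this proof depend only on $\gamma$. Take $L$, $C$, $\varepsilon_0$ and $\vartheta$ from Lemma 2, and let $\varepsilon=c\eta$, where $c\le\varepsilon_0$ is chosen below.

**The circuit.** For $r=1,2$, write $w_r=\operatorname{clip}(60v_r/\vartheta)$. Using Lemma 3, append gates that compute $\cos w_r$ and $\sin w_r$, which are $(60/\vartheta)$-Lipschitz functions of $v_r$. Regard the two resulting variables as the real and imaginary parts of $z_{r,0}$.

For $k=1,\dots,n$, append gates that compute the real and imaginary parts of $q(z_{r,k-1})$. These are 6-Lipschitz functions of two earlier variables. Regard the resulting variables as $z_{r,k}$.

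Finally, set $G_r=\Phi_r(z)/60$ for $r=1,2$. These two gates are 1-Lipschitz in the real coordinates, and they are the only gates that depend on the field.

The model of Lemma 2 for this circuit has at most $C_1(\nu+\log_2(1/\eta))$ nodes, for a constant $C_1$. Take $\nu=\lfloor p/(2C_1)\rfloor$. If $c$ is small enough, the assumption on $p$ ensures that $\nu\ge3$ and that there are at most $p$ nodes. Add isolated nodes with uniform noise on $[-\varepsilon,\varepsilon]$ to reach exactly $p$. Our family consists of these models, one for each realization of the field in Lemma 4.

**An $\varepsilon$-matching intervention gives a solution.** Suppose that $\|m(a)\|\le\varepsilon$, and form $(w,z)$ from $v(a)$. By Lemma 2(i),
$$|w_r-\Phi_r(z)|\le60C\varepsilon/\vartheta.$$
By Lemma 3, the other errors in (3) are also $O(\varepsilon/\vartheta)$. Since $\varepsilon/\vartheta\le4c$, condition (3) holds when $c$ is small enough. Lemma 5(ii) then produces a solution from $a$ without probes.

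**An intervention costs a constant number of probes.** By Lemma 2(ii), $\mathrm P^a$ is determined by the gates on at most $C$ known balls of radius $1/30$. On each such ball, $z$ stays within $\sqrt2/30<1/15$ of its value at the center. By Lemma 5(i), $C$ probes therefore determine $\mathrm P^a$ exactly.

**Conclusion.** A strategy with at most $2^{cp}$ interventions yields an algorithm with at most $C(2^{cp}+1)$ probes, including those for $\mathrm P^0$. This algorithm finds a solution whenever the strategy succeeds. We have $M\ge2^{p/(2C_1)-1}$ and $p\ge1/c$. Hence, for small enough $c$,
$$C(2^{cp}+1)\le M/2-2\qquad\text{and}\qquad24/M\le2^{-cp}.$$
By Lemma 4, the success probability averaged over the random field is at most $2^{-cp}$. It is therefore at most $2^{-cp}$ for some model in the family. ∎

### D.4 Proof of Corollary 1

Let $Z$ be the added Gaussian vector and $\tau$ the standard deviation of its coordinates. The modified model under the shift $a$ is the original model under the random shift $a+Z$. One intervention in the original model therefore suffices to generate one sample from the modified model.

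By Lemma 1, the means of the two models under the same shift differ by at most
$$\frac{\mathbb E\|Z\|}{1-\gamma}\le\frac{\tau\sqrt{2\ln(2p)}}{1-\gamma}=\frac{c\eta}2 .$$
An intervention that is $(c\eta/2)$-matching in the modified model is thus $c\eta$-matching in the original one, and Theorem 2 applies. ∎
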